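\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\title{On the number of expansions in preconditioned\\
shrink-and-expand eigensolvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
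\maketitle

\begin{abstract}
The shrink-and-expand technique of Liu, Ma, and Shao iterates on the wanted
vectors of a block eigensolver and brings the guard vectors back only
occasionally. With accurate guard vectors and exact inverse iteration, one
expansion is enough to obtain the large-block convergence rate. We prove that
this fails when the exact solve is replaced by a preconditioner, and we
determine the trade-off up to a logarithmic factor. Consider the smallest
eigenpair of a positive definite matrix with a fixed relative gap beyond the
guard block, and a preconditioner with condition number
\(\kappa\ge\kappa_0>1\). The guard vectors meet any prescribed positive
tolerance and are accessed only through projections. In the worst case over
the size of the guard block and the gaps inside it, every deterministic
algorithm that reduces the error by \(e^{-L}\) with \(Q\) matrix--vector
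products and \(S\ge1\) projections satisfies
\[
S=\Omega\Bigl(\frac{L}{\log(\kappa L)}\Bigr)\qquad\text{or}\qquad
QS=\Omega\Bigl(\frac{\sqrt\kappa\,L^2}{\log(\kappa L)}\Bigr).
\]
Conversely, \(QS=O(\sqrt\kappa\,L^2)\) is attainable from a warm start for
every \(1\le S\le L\). We also prove that block steepest descent and LOBPCG
converge locally with \(O(\kappa)\) iterations and one expansion per binary
digit, using frozen guard vectors that only have to resolve the inner gap.
\end{abstract}

\section{Introduction}

Let \(A\in\R^{n\times n}\) be symmetric positive definite, with eigenvalues
\(\lambda_1\le\dots\le\lambda_n\) and orthonormal eigenvectors
\(v_1,\dots,v_n\). We are interested in its \(k\) smallest eigenpairs. Subspace
iteration (SI), preconditioned inverse iteration (PINVIT)~\cite{KN}, steepest
descent (SD), and LOBPCG~\cite{Kny} usually compute them with a block of
\(l>k\) vectors. The extra \emph{guard vectors} make the convergence rate depend
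on \(\lambda_k/\lambda_{l+1}\) instead of \(\lambda_k/\lambda_{k+1}\), but they
make each iteration more expensive.

Building on~\cite{LSS}, Liu, Ma, and Shao~\cite{LMS} proposed to set the guard
vectors aside during most iterations (\emph{shrinkage}) and to restore them from
time to time (\emph{expansion}). They report savings of \(20\%\) to \(30\%\) for
several eigensolvers. Their analysis covers one SI step after an expansion with
very accurate guard vectors. They leave open the extension to preconditioned
solvers, which they suggest viewing as perturbations of SI, and the question of
when to expand.

For SI with exact guard vectors, timing is not an issue. Inverse iteration damps
the components along \(v_{l+1},\dots,v_n\) at the large-block rate, and one final
expansion removes those along \(v_{k+1},\dots,v_l\). A preconditioner mixes the
two groups of components. We ask whether a suitably designed algorithm can undo
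this mixing cheaply.

Several existing results are related to this question. The components of the SI
iterates are studied in~\cite{LSS,Zhao}. Cluster robust estimates for
preconditioned solvers~\cite{BPK,Ovt} keep the whole block in every iteration.
Augmentation by a fixed subspace~\cite{HHX} and inexact deflation~\cite{KR} also
use the auxiliary space in every iteration. Lower bounds for matrix--vector
algorithms go back to~\cite{NY} and now cover randomized
algorithms~\cite{SER,BHSW,DEM}. These bounds count one kind of operation, and for
a fixed gap or condition number they grow at most linearly in the number of
digits. Counting two kinds of operation separately is familiar in
optimization~\cite{Lan}. We know of no earlier lower bound on the number of
expansions that holds for all deterministic algorithms.

The results of this paper are the following. All of them assume exact arithmetic
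and \(\lambda_{l+1}\ge2\lambda_k\). We write \(e^{-L}\) for the error reduction
and \(\kappa\) for the condition number after preconditioning.
\begin{itemize}
\item Locally, SD and LOBPCG need only one expansion and \(O(\kappa)\) iterations
per binary digit, for any \(k\). The accuracy required of the guard vectors
depends on the gaps but not on \(L\) (Theorem~\ref{thm:level}).
\item For \(k=1\), a warm start, and accurate guard vectors, \(S\) expansions and
\(O(\sqrt\kappa L^2/S)\) products suffice, for each \(1\le S\le L\)
(Theorem~\ref{thm:refine}).
\item Our main result is that no deterministic algorithm improves on this by more
than a factor \(O(\log(\kappa L))\), as long as \(\kappa\ge\kappa_0>1\) and
\(S\le cL/\log(\kappa L)\) (Theorem~\ref{thm:main} and
Corollary~\ref{cor:main}). This is a worst-case statement over \(l\) and the
inner gaps, in the model of Section~\ref{sec:model}. It allows unlimited memory
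and any positive tolerance on the guard vectors.
\end{itemize}
Thus, in this model and up to the logarithm, one expansion per digit is necessary
and sufficient for the conjugate gradient cost \(O(\sqrt\kappa L)\). The lower
bound also has a consequence outside the technique. Deterministically applying a
well separated spectral projector to one vector takes nearly \(\sqrt\kappa L^2\)
products in the worst case, although a linear solve takes \(O(\sqrt\kappa L)\).

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:strat} gives two
expansion strategies. Section~\ref{sec:example} explains the obstruction on a
\(3\times3\) example. The lower bound is developed in Section~\ref{sec:lower}.
The longer proofs are in the appendices.

\section{Preliminaries on preconditioned eigensolvers}
\label{sec:prelim}

The preconditioner \(T\) is symmetric, and we always assume
\begin{equation}
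\label{eq:class}
\lambda_k<\lambda_{k+1},\qquad \lambda_{l+1}\ge2\lambda_k,\qquad
\kappa^{-1}A^{-1}\preceq T\preceq A^{-1}.
\end{equation}
For a vector or a block \(X\), put \(\|X\|_A^2=\trace(X^TAX)\). For
\(0<\gamma\le1/2\), Chebyshev iteration applies a symmetric matrix \(T_\gamma\)
with
\begin{equation}
\label{eq:cheb}
\|(I-T_\gamma A)x\|_A\le\gamma\|x\|_A\quad\text{for all }x,
\end{equation}
using \(O(\sqrt\kappa\log(1/\gamma))\) products with \(A\) and \(T\).

\subsection{Steepest descent and LOBPCG}

Let \(X\in\R^{n\times k}\) consist of orthonormal Ritz vectors. Define
\[
\Theta=X^TAX,\quad R=AX-X\Theta,\quad r(X)=\trace(R^TTR),\quad
\delta(X)=\trace\Theta-\sum_{i\le k}\lambda_i .
\]
A \emph{small-block iteration} replaces \(X\) by the \(k\) lowest Ritz vectors
from a space containing \(\Span\{X,TR\}\). This covers SD and LOBPCG. An
\emph{expansion} with a guard space \(\cY\) replaces \(X\) by the \(k\) lowest
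Ritz vectors from \(\Span\{X\}+\cY\).

\subsection{A model for general algorithms}
\label{sec:model}

Take \(k=1\), and let \(P\) be the orthogonal projector onto
\(\Span\{v_2,\dots,v_l\}\). With exact guard vectors, the Rayleigh--Ritz problem
on \(\range(P)+\Span\{x_1,\dots,x_b\}\) decouples, and the wanted Ritz vector
comes from the span of the vectors \(x_i-Px_i\). An expansion therefore amounts
to applying \(P\), and we count one expansion per projected vector.

An algorithm receives \(n\), \(l\), \(\kappa\), and a starting vector
\(x^{(0)}\). It may use two operations on vectors of its choice.
\begin{itemize}
\item A \emph{product} returns \(Ax\) or \(Tx\).
\item An \emph{expansion} returns \(\hat Px\). Here \(\hat P\) is the
\(A\)-orthogonal projector onto a fixed guard space, and
\(\|(\hat P-P)x\|_A\le\zeta\|x\|_A\) for all \(x\).
\end{itemize}
The algorithm has no other access to \(A\), \(T\), or the guard space. All other
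arithmetic and storage are free. We call \(\zeta\) the \emph{guard tolerance}.
The error \(\err(x)\) is the tangent of the angle between \(x\) and \(v_1\) in the
\(A\)-inner product, with \(\err(0)=\infty\).

\section{Strategies for applying the expansion}
\label{sec:strat}

\paragraph{The \texttt{level} strategy}
Let \(\delta_0\) be an upper bound on \(\delta(X^{(0)})\). In cycle
\(j=1,2,\dots\), take small-block iterations until
\[
r(X)\le\tau_j:=4^{-j}\delta_0/(30\kappa),
\]
and then expand once. The reason for this rule is that a small residual places
\(X\) near \(\Span\{v_1,\dots,v_l\}\), where an expansion is effective.

\begin{theorem}
\label{thm:level}
Assume~\eqref{eq:class} and
\(\delta(X^{(0)})\le\delta_0\le\min\{\lambda_1,\lambda_{k+1}-\lambda_k\}/100\).
Suppose that the guard space used in each expansion satisfies
\begin{equation}
\label{eq:guard}
\min_{\tilde y\in\cY}\|y-\tilde y\|_A^2\le\tfrac1{24}\,y^T(A-\lambda_kI)y
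\quad\text{for all }y\in\Span\{v_{k+1},\dots,v_l\}.
\end{equation}
Then each cycle of the \texttt{level} strategy has at most \(240\kappa\)
small-block iterations, and \(\delta(X)\le4^{-j}\delta_0\) after cycle \(j\).
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

One frozen guard space can serve for the whole run. If \(T\) is replaced by
\(\frac34T_{1/3}\), the theorem applies with condition number \(2\), and a cycle
costs \(O(k\sqrt\kappa)\) products.

\paragraph{The \texttt{refine} strategy}
To expand less often, one can make each iteration more accurate. For \(k=1\) and
given \(L\) and \(S\), let \(m\) be the least integer with
\(2^{-m}\le e^{-L/S}/8\), and put \(\gamma=2^{-m}/100\). A cycle consists of \(m\)
steps of inexact inverse iteration~\cite{GY,KN},
\[
x\gets x-T_\gamma(Ax-\theta x),\qquad\theta=x^TAx/x^Tx,
\]
followed by \(x\gets x-\hat Px\).

\begin{theorem}
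\label{thm:refine}
Assume~\eqref{eq:class} with \(k=1\). Let \(1\le S\le L\),
\(\err(x^{(0)})\le\epsilon_0\le1/2\), and \(\zeta\le\epsilon_0e^{-L}/4\). Then
\(S\) cycles of the \texttt{refine} strategy give \(\err(x)\le\epsilon_0e^{-L}\).
They use \(S\) expansions and \(O(\sqrt\kappa L^2/S)\) products.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\section{An illustrative example for the effect of a preconditioner}
\label{sec:example}

Let \(k=1\), \(l=2\), \(m\ge3\), and \(A=\diag\{1,m/(m-1),2\}\). Apart from the
scaling in~\eqref{eq:class}, define \(T\) by
\[
A^{1/2}TA^{1/2}=\bmat{1&0&0\\0&1&\gamma\\0&\gamma&1},\qquad0\le\gamma<1.
\]
Linearize PINVIT at \(v_1\). In \(A\)-orthonormal coordinates, one step
multiplies the error by
\[
N=\bmat{1-1/m&-\gamma/2\\-\gamma/m&1/2}.
\]
Between two exact expansions that are \(m\) steps apart, the error is multiplied
by \((N^m)_{22}\). This equals \(2^{-m}\) if \(\gamma=0\). If \(\gamma>0\), then
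\(N\) has an eigenvalue \(1-(1-\gamma^2)/m+O(m^{-2})\), whose spectral projector
has \((2,2)\) entry \(2\gamma^2/m+O(m^{-2})\). Hence
\[
(N^m)_{22}\sim\frac{2\gamma^2e^{-(1-\gamma^2)}}{m}\qquad(m\to\infty).
\]
Some of the error moves from \(v_3\) to \(v_2\), survives there, and returns just
before the expansion. To gain a factor \(e^{-\ell}\) in a cycle of order \(\ell\)
steps, we need \(\gamma\) exponentially small in \(\ell\). This is why the
\texttt{refine} strategy spends order \(\sqrt\kappa\,\ell^2\) products per cycle.

The example concerns only one iteration. Another algorithm could combine old
iterates, repair earlier errors, or share work among the inner solves. The next
section bounds what all such algorithms can achieve.

\section{Detailed analysis of the number of expansions}
\label{sec:lower}

The argument has three steps.
\begin{enumerate}
\item We study a model problem with both exact and inexact products. Any number
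of inexact products between two expansions turns out to be of limited use.
\item We hide the difference between the two products in the inverse of a
well-conditioned matrix. Each exact product then costs a whole inner solve.
\item We combine these constructions into one pair \((A,T)\).
\end{enumerate}

\subsection{To limit the gain from inexact products}
\label{sec:inexact}

Let \(\cI_0=[0,1]\) and \(\cI_1=[2,3]\). A polynomial of degree \(D\) can be
exponentially larger on \(\cI_0\) than on \(\cI_1\). The next lemma replaces the
degree by the number of uncontrolled steps in a recurrence. In this subsection,
\(C\) denotes absolute constants.

\begin{lemma}
\label{lem:transfer}
Let \(D\ge2\), and let \(H\) be a nilpotent real matrix of order at most \(D+1\).
Put \(G(s)=(I-sH)^{-1}\) and \(F(s)=G(s)H\). Let \(\cN\) contain all but \(j\) of
the indices, and suppose that the principal submatrix \(F_{\cN\cN}\) satisfies
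\(\|F_{\cN\cN}(t)\|_2\le\Gamma\) on \(\cI_0\). Then for every vector \(b\), the
polynomial \(f(s)=(G(s)b)_\cN\) satisfies
\[
\max_{\cI_0}\|f\|_2\le D^{C(j+1)}(1+\Gamma)\max_{\cI_1}\|f\|_2 .
\]
\end{lemma}

We now define the model problem. Let \(\nu\) be the sum of the Gauss--Legendre
rules with \(D+1\) nodes on \(\cI_0\) and on \(\cI_1\). Each rule has mass one and
interior nodes. Let \(v\) be a unit vector, and put
\[
\cH=\R v\oplus L^2(\nu;\R^{2D+2}),\qquad h=\dim\cH=1+(2D+2)^2.
\]
The operator \(B\) annihilates \(v\) and multiplies functions by their argument
\(z\). The projector \(P_0\) annihilates \(v\) and multiplies functions by the
indicator of \(\cI_0\). We regard the coordinate vectors \(e_0,e_1,\dots\) of
\(\R^{2D+2}\) as constant functions. The starting vector is \(v+\beta e_0\), where
\(\beta>0\). An algorithm may call an \emph{inexact product}
\(u\mapsto(B+\Delta)u\), an \emph{exact product} \(u\mapsto Bu\), or a
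\emph{projection} \(u\mapsto P_0u\).

\begin{theorem}
\label{thm:model}
Let \(0<\eta<1\). Consider a deterministic algorithm on \(\R^h\) that makes at
most \(D\) calls, including at most \(E\) exact products and \(S\) projections.
There are an isometric identification of \(\R^h\) with \(\cH\) and a symmetric
\(\Delta\) with \(\|\Delta\|_2\le3\eta\) for which the output \(u\) satisfies
\[
\bigl\|u|_{\cI_1}\bigr\|\ge
\beta\,\eta^{2(S+1)}D^{-C(E+S+1)}\,|\langle u,v\rangle| .
\]
\end{theorem}
\begin{proof}[Proofs of Lemma~\ref{lem:transfer} and Theorem~\ref{thm:model}]
See Appendix~\ref{app:model}.
\end{proof}

\subsection{To make exact products expensive}

The next theorem places a small matrix \(\Delta'\) in a corner of \(W^{-1}\).
Many products with \(W\) can nevertheless be answered from a few products with
\(\Delta'\).

\begin{theorem}
\label{thm:hide}
Let \(0<\rho<1\), \(0<\sigma\le1/2\), \(d\ge1\), and \(\tau=e^{-d-1}\). Let
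\(J=[I_h,0]^T\in\R^{(h+2Q)\times h}\), and let \(\Delta'\in\R^{h\times h}\) be
symmetric with
\begin{equation}
\label{eq:small}
\|\Delta'\|_2\le\frac{\sigma(1-\rho)^2\rho^2\tau^2}{64h}.
\end{equation}
There is a deterministic procedure that answers up to \(Q\) requests
\(a\mapsto Wa\) and \(S\) requests \(w\mapsto W^{-1}Jw\), chosen adaptively and in
any order. It accesses \(\Delta'\) through at most
\[
S+\frac{Q\log(1/\rho)+S}{d}
\]
matrix--vector products. All its answers agree with one symmetric matrix \(W\)
such that
\[
(1-\sigma)(1-\rho)^2I\preceq W\preceq(1+\sigma)(1+\rho)^2I,\qquad
J^TW^{-1}J=I+\Delta'.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hide}.
\end{proof}

\subsection{To bound the error of a general algorithm}

From now on, \(c\), \(C\), and implied constants depend only on a fixed number
\(\kappa_0>1\).

\begin{theorem}
\label{thm:main}
Let \(\kappa\ge\kappa_0\), \(0<\epsilon_0\le1/2\), \(\zeta>0\), and \(Q,S\ge1\).
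Put \(\Lambda=\log(Q+S+\kappa)\). Consider a deterministic algorithm in the model
of Section~\ref{sec:model} that uses at most \(Q\) products and \(S\) expansions.
There is an instance satisfying~\eqref{eq:class} with \(k=1\), guard tolerance
\(\zeta\), and \(\err(x^{(0)})\le\epsilon_0\), on which the output satisfies
\begin{equation}
\label{eq:main}
\err(x)\ge\epsilon_0\exp\biggl(-CS\Lambda
-C\sqrt{\frac{QS\Lambda}{\sqrt\kappa}}\biggr).
\end{equation}
In this instance \(n\) and \(l\) are of order \((Q+S)^2\), and
\(\lambda_1\ge1/2\), \(\lambda_l\le2\), \(\lambda_{l+1}\ge3\).
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}
\label{cor:main}
Let \(\kappa\ge\kappa_0\) and \(L\ge2\).
\begin{enumerate}
\item[(a)] Suppose an algorithm as in Theorem~\ref{thm:main} guarantees
\(\err(x)\le\epsilon_0e^{-L}\) on all instances. Then
\[
S\ge\frac{cL}{\log(\kappa L)}\qquad\text{or}\qquad
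QS\ge\frac{c\sqrt\kappa\,L^2}{\log(\kappa L)} .
\]
In particular, \(Q=O(\sqrt\kappa L)\) forces \(S=\Omega(L/\log(\kappa L))\).
\item[(b)] Let \(L\ge C\log(\kappa L)\). Consider all \(A\) with spectrum in
\([1/2,2]\cup[3,\infty)\) and all \(T\) with
\(\kappa^{-1}A^{-1}\preceq T\preceq A^{-1}\). Let \(\Pi\) be the spectral
projector of \(A\) for \([1/2,2]\). A deterministic algorithm that uses only
products with \(A\) and \(T\), and that for every \(b\) returns \(y\) with
\(\|y-\Pi b\|_A\le e^{-L}\|b\|_A\), needs at least
\(c\sqrt\kappa L^2/\log(\kappa L)\) products in the worst case.
\end{enumerate}
\end{corollary}
\begin{proof}
In (a) we may assume \(S\le L\) and \(Q\le\sqrt\kappa L^2\). Then
\(\Lambda=O(\log(\kappa L))\), and one of the two terms in the exponent
of~\eqref{eq:main} must have magnitude at least \(L/2\).

For (b), run the algorithm on the instances of Theorem~\ref{thm:main}, with
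\(b=x^{(0)}\), \(\epsilon_0=1/2\), and \(\zeta=e^{-L}\). Then
\(\err(y-\hat Py)=O(e^{-L})\). Apply~\eqref{eq:main} with \(S=1\). The assumption
on \(L\) absorbs the term \(CS\Lambda\).
\end{proof}

\begin{remark}
The guard block in Theorem~\ref{thm:main} grows with the budget. Some growth is
unavoidable, because for fixed \(l\) an algorithm with enough expansions could
store the part of the guard space it needs. The theorem is therefore about
guarantees that are uniform in \(l\) and in \(\lambda_2-\lambda_1\). It does not
give an asymptotic rate for one fixed matrix.
\end{remark}

\begin{remark}
The constants do not depend on \(\zeta\), so the bound is not caused by poor guard
vectors. The proof first treats a generalized eigenproblem with a semidefinite
mass matrix and \(\zeta=0\). Positivity of \(\zeta\) is used only to pass to a
standard eigenproblem. The condition \(\kappa_0>1\) is essential: if
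\(T=A^{-1}\), then \(O(L)\) products and one sufficiently accurate expansion are
enough.
\end{remark}

\section{Conclusions and outlook}

Under the local assumptions of Theorem~\ref{thm:level}, the shrink-and-expand
technique works for SD and LOBPCG with a general preconditioner. The comparison
with SI has a limit, however. With exact solves, \(m\) products before an
expansion reduce the error by \(e^{-cm}\). With a preconditioner of fixed quality
\(\kappa>1\), the best reduction that a deterministic algorithm can guarantee
uniformly in \(l\) lies between \(e^{-C\sqrt{m\log m}}\) and \(e^{-c\sqrt m}\), for
large \(m\) and sufficiently accurate guard vectors.

We have not removed the logarithmic factor, treated randomized algorithms, or
determined the dependence on a small gap beyond the guard block.
Theorem~\ref{thm:level} also gives LOBPCG only the rate of SD, unless the
preconditioner is improved by Chebyshev iteration.

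\appendix

\section{Proofs of Theorems~\ref{thm:level} and~\ref{thm:refine}}
\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
Neither operation increases \(\delta\), so \(\delta\le\delta_0\) throughout. Let
\(\theta_i\) be the diagonal entries of \(\Theta\), in ascending order.

\emph{A small-block iteration decreases \(\delta\) by at least \(r/2\).}
The matrix \(\Theta^{1/2}X^TA^{-1}X\Theta^{1/2}\) is at least \(I\). By
interlacing, its determinant is at most
\(\prod_i\theta_i/\lambda_i\le e^{1/100}\). Its norm, which is the squared
operator \(A\)-norm of \(XX^T\), is thus at most \(1.02\). A nontrivial projector
and its complement have equal norms~\cite{Szy}. Since \(TAT\preceq T\), the block
\(Y=(I-XX^T)TR\) therefore satisfies \(\|Y\|_A^2\le1.02\,r\). Now
\((X-Y)^T(X-Y)\succeq I\) and
\[
\|X-Y\|_A^2=\trace\Theta-2r+\|Y\|_A^2\le\trace\Theta-r/2 .
\]
The claim follows because \(X-Y\) lies in the search space.

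\emph{An expansion leaves an error of at most \(15\kappa r+\delta/8\).}
Split \(X=X_1+X_2+X_3\) along the eigenvectors with indices in \([1,k]\),
\([k+1,l]\), and \([l+1,n]\). Since \(\|X^Tv_i\|_2\le1\), we have
\[
\delta\ge\trace\bigl(X_2^T(A-\lambda_kI)X_2\bigr),
\]
and hence \(\|X_2\|_2\le0.1\). Since \(\theta_i\le0.505\,\lambda_{l+1}\),
\[
\|X_3\|_A^2\le5\trace(R^TA^{-1}R)\le5\kappa r.
\]
By~\eqref{eq:guard}, there is a block \(\tilde Y\) with columns in \(\cY\) and
\(\|X_2-\tilde Y\|_A^2\le\delta/24\). Thus \(\|\tilde Y\|_2\le0.13\), and
\((X-\tilde Y)N\) has orthonormal columns for some \(N\) with
\(\|N\|_2^2\le3/2\). The component of this block in \(\Span\{v_1,\dots,v_k\}\)
contributes at most \(\sum_{i\le k}\lambda_i\) to its Ritz trace. The remainder
contributes at most
\[
\tfrac32\|X_3+X_2-\tilde Y\|_A^2\le15\kappa r+\delta/8 .
\]

Suppose that cycle \(j\) starts with
\(\delta\le4^{1-j}\delta_0=120\kappa\tau_j\). Each small-block iteration decreases
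\(\delta\) by more than \(\tau_j/2\), so there are at most \(240\kappa\) of them.
The expansion then gives \(\delta\le30\kappa\tau_j=4^{-j}\delta_0\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refine}]
Scale the iterate as \(x=\lambda_1^{-1/2}v_1+y\) with \(y\perp v_1\), and suppose
\(\epsilon=\|y\|_A\le1\). Then \(1\le\theta/\lambda_1\le1+\epsilon^2\), and so
\(\|x-\theta A^{-1}x\|_A\le2\epsilon\). By~\eqref{eq:cheb}, the next iterate is
within \(2\gamma\epsilon\) of \(\theta A^{-1}x\) in the \(A\)-norm. After
rescaling, its error vector \(y'\) satisfies
\[
\|y'-\lambda_1A^{-1}y\|_A\le5\gamma\epsilon .
\]

Let \(\bar\epsilon=\epsilon_0e^{-jL/S}\) bound the error after \(j<S\) cycles.
During the next cycle,
\(\epsilon\le(1+5\gamma)^m\bar\epsilon\le2\bar\epsilon\le1\). The \(A\)-norm \(b\)
of the component along \(v_{l+1},\dots,v_n\) obeys
\(b'\le b/2+10\gamma\bar\epsilon\). After \(m\) steps,
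\(b\le0.15\,e^{-L/S}\bar\epsilon\). The error after the expansion is at most
\[
\frac{b+\sqrt2\,\zeta}{1-\sqrt2\,\zeta}\le e^{-L/S}\bar\epsilon .
\]
A cycle costs \(O(\sqrt\kappa\,m^2)\) products, and \(m=O(L/S)\).
\end{proof}

\section{Proofs of Lemma~\ref{lem:transfer} and Theorem~\ref{thm:model}}
\label{app:model}

On an interval of length one, a vector-valued polynomial \(p\) of degree at most
\(D\) satisfies the Nikolskii and Markov inequalities~\cite{BE}
\begin{equation}
\label{eq:markov}
\max\|p\|_2\le(D+1)\|p\|_{L^2},\qquad\max\|p'\|_2\le2D^2\max\|p\|_2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let \(\cE\) be the complement of \(\cN\). The identity
\(G(s)-G(t)=(s-t)F(t)G(s)\) gives
\[
\frac{f(s)-f(t)}{s-t}=F_{\cN\cN}(t)f(s)+F_{\cN\cE}(t)\,(G(s)b)_\cE .
\]
Put \(s_i=2+i/(j+1)\) for \(0\le i\le j\). The \(j+1\) vectors
\((G(s_i)b)_\cE\in\R^j\) are dependent. Choose \(\alpha_i\) with
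\(\sum_i|\alpha_i|=1\) and \(\sum_i\alpha_i(G(s_i)b)_\cE=0\). With
\(\phi(t)=\sum_i\alpha_i/(s_i-t)\), we obtain
\begin{equation}
\label{eq:phi}
|\phi(t)|\,\|f(t)\|_2\le(1+\Gamma)\max_{\cI_1}\|f\|_2,\qquad t\in\cI_0.
\end{equation}

Since \(\deg f\le D\), Markov's inequality gives an interval
\(\cI\subset\cI_0\) of length \(1/(4D^2)\) on which
\(\|f\|_2\ge\frac12\max_{\cI_0}\|f\|_2\). Write
\(\phi(t)=q(t)/\prod_i(s_i-t)\), where \(\deg q\le j\). For an index \(i\) with
\(|\alpha_i|\ge1/(j+1)\), we have \(|q(s_i)|\ge(j+1)^{-j-1}\). Chebyshev's bound on
growth outside an interval gives \(|q(s_i)|\le(48D^2)^j\max_\cI|q|\). The
denominator of \(\phi\) is at most \(3^{j+1}\) on \(\cI\), and \(j\le D+1\). Hence
\(|\phi(t)|\ge D^{-C(j+1)}\) at some \(t\in\cI\). Use this \(t\)
in~\eqref{eq:phi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
\emph{Step 1: the answers.}
We choose the identification during the run, as in the resisting oracle
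of~\cite{NY}. Let \(\cU\subset\cH\) be the span of the starting vector and all
previous arguments and answers. If a new argument, or the output, has a component
orthogonal to all vectors seen so far, identify this component with a multiple of
an unused constant function \(e_i\). Identify the new direction of an answer with
any unused direction of \(\R^h\). At the end, extend this isometry to the whole
space. We may thus suppose that every argument lies in \(\cU\), after adjoining an
unused constant.

Orthonormalize the arguments of the inexact products in their order of
appearance, omitting dependent ones. For each resulting vector \(u_i\), take
another unused constant \(\xi_i\) from \(e_1,e_2,\dots\). At most \(2D+2\)
coordinates are used in total. Set
\[
\Delta=\eta\sum_i\bigl(\xi_i\langle u_i,\cdot\,\rangle
+u_i\langle\xi_i,\cdot\,\rangle\bigr).
\]
The \(\xi_i\) are orthogonal and have norm \(\sqrt2\), so
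\(\|\Delta\|_2\le3\eta\). Since \(\xi_{i'}\perp u_i\) for \(i'\ge i\), the answer
\((B+\Delta)u_i\) is determined when it is requested. Modulo the current \(\cU\),
it equals
\[
y_i=Bu_i+\eta\xi_i .
\]
For an exact product with argument \(u_i\), we use the same formula with
\(\xi_i=0\) and do not normalize \(u_i\).

\emph{Step 2: a measure of progress.}
For \(x\in\cU\), let \(p_x\) be the polynomial of degree at most \(D\) that agrees
with \(x\) at the nodes in \(\cI_1\). A product multiplies this polynomial by
\(z\) and adds a constant. A projection sends it to zero. Put
\(\chi(p)=e_0^Tp(0)\). By induction on the calls, \(\deg p_x\) is at most the
number of calls made, and
\begin{equation}
\label{eq:chi}
\chi(p_x)=\beta\langle x,v\rangle,\qquad\|p_x\|=\bigl\|x|_{\cI_1}\bigr\|.
\end{equation}
Here and below, polynomials carry the \(L^2(\cI_1)\) norm.

Let \(\cP^-\) be the span of the \(p_{u_i}\) over all products made so far. Let
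\(\cP\) be the sum of \(z\cP^-\) and the space of all constants. Then \(\cP\)
contains \(p_x\) for every \(x\in\cU\), and in particular \(\cP^-\subset\cP\).
Define \(\partial_sp=(p(z)-p(s))/(z-s)\). The identity
\(\partial_s(zp)=p+s\,\partial_sp\) and induction on the products give
\begin{equation}
\label{eq:closed}
\partial_s\cP\subset\cP^-\quad\text{for all }s.
\end{equation}
By~\eqref{eq:markov}, \(\|\partial_sp\|\le D^C\|p\|\) for \(s\in\cI_1\). Set
\[
\mu=\max\{|\chi(p)|:\ p\in\cP,\ \|p\|\le1\}.
\]
Initially \(\mu=1\), and projections do not change \(\mu\). They divide the run
into at most \(S+1\) stages. We shall show that a stage with \(j\) exact products
satisfies
\begin{equation}
\label{eq:stage}
\mu_{\rm new}\le D^{C(j+1)}\eta^{-2}\mu_{\rm old}.
\end{equation}
Multiplying these inequalities and using~\eqref{eq:chi} proves the theorem.

\emph{Step 3: the recurrence of one stage.}
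Number the products of the stage \(1,\dots,m\), and let \(\cN\) index the inexact
ones. Take any \(x\in\cU\) at the end of the stage with \(\|p_x\|=1\), and put
\(u_{m+1}=x\). There is a strictly lower triangular matrix \(H\) of order \(m+1\)
such that
\[
u_i=a_i+\sum_{i'<i}H_{ii'}\,(Bu_{i'}+\eta\xi_{i'}).
\]
Each \(a_i\) is a combination of vectors available before the stage and constants
other than the \(\xi_{i'}\) of this stage. Define \(G\) and \(F\) as in
Lemma~\ref{lem:transfer}.

For \(i'\in\cN\), the coordinate of \(u_i\) along \(\xi_{i'}\) is the function
\(\eta F_{ii'}(z)\). This holds on \emph{both} intervals, because the stage
contains no projection. The vectors \(u_i\) with \(i\in\cN\) have norm one, and
\(\|p_x\|=1\). Thus~\eqref{eq:markov} gives
\[
\max_{\cI_0}\|F_{\cN\cN}\|_2\le D^C/\eta,\qquad
\max_{\cI_1}\|F_{m+1,\cN}\|_2\le D^C/\eta .
\]
Apply Lemma~\ref{lem:transfer} to \(H^T\), taking for \(b\) the transposed last
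row of \(H\). This bounds the row \(F_{m+1,\cN}\) on \(\cI_0\). The last column of
\(F\) is zero. With \(\cN'=\cN\cup\{m+1\}\), we conclude that
\begin{equation}
\label{eq:Fbound}
\max_{\cI_0}\|F_{\cN'\cN'}\|_2\le D^{C(j+1)}\eta^{-2}.
\end{equation}

\emph{Step 4: removing the earlier information.}
Let \(\mathbf p\) be the column whose entries are
\(p_{u_1},\dots,p_{u_{m+1}}\). The entries of \(\mathbf q=(I-zH)\mathbf p\) lie in
\(\cP_{\rm old}\). Let \(\Pi\) be the orthogonal projector onto
\(\cP^-_{\rm old}\), acting entrywise, and put
\[
\mathbf w=(I-\Pi)\mathbf p,\qquad\tilde{\mathbf q}=(I-zH)\mathbf w .
\]
The entries of \(\tilde{\mathbf q}\) also lie in \(\cP_{\rm old}\), since this
space contains \(\cP^-_{\rm old}\) and \(z\cP^-_{\rm old}\). Applying
\(\partial_s\) to the definition of \(\mathbf q\) gives
\[
\partial_s\mathbf p=F(s)\mathbf p+G(s)\,\partial_s\mathbf q .
\]
By~\eqref{eq:closed}, \(I-\Pi\) annihilates the last term. Therefore
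\[
G(s)\tilde{\mathbf q}=\mathbf w-(z-s)F(s)\mathbf w
=\mathbf w-(z-s)(I-\Pi)\partial_s\mathbf p .
\]
For \(i\in\cN'\) we have \(\|p_{u_i}\|\le1\). Hence, for \(s\in\cI_1\), the
\(i\)th entry of the right-hand side has norm at most \(D^C\). The left-hand side
shows that this entry lies in \(\cP_{\rm old}\). With
\(b=\chi(\tilde{\mathbf q})=\chi(\mathbf w)\), it follows that
\[
\max_{s\in\cI_1}\|(G(s)b)_{\cN'}\|_2\le D^C\mu_{\rm old}.
\]
Now use Lemma~\ref{lem:transfer} with~\eqref{eq:Fbound}, and evaluate at zero.
Since \(G(0)=I\), this bounds \(b_{m+1}=\chi(p_x)-\chi(\Pi p_x)\). Also
\(|\chi(\Pi p_x)|\le\mu_{\rm old}\). We have proved
\begin{equation}
\label{eq:onU}
|\chi(p_x)|\le D^{C(j+1)}\eta^{-2}\mu_{\rm old}\,\|p_x\|
\quad\text{for all }x\in\cU.
\end{equation}

Finally, every \(p\in\cP_{\rm new}\) satisfies
\(\chi(p)=e_0^Tp(2)-2\chi(\partial_2p)\). By~\eqref{eq:closed},
\(\partial_2p=p_x\) for some \(x\in\cU\). Thus~\eqref{eq:markov}
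and~\eqref{eq:onU} imply~\eqref{eq:stage}.
\end{proof}

\section{Proof of Theorem~\ref{thm:hide}}
\label{app:hide}

\begin{proof}
The procedure keeps a tentative symmetric matrix \(W\) and an orthogonal
decomposition \(\R^{h+2Q}=\cU\oplus\cF\oplus\cO\). The action of \(W\) on \(\cU\)
is final. The space \(\cO\) is orthogonal to \(\range(J)\), and \(W\) is the
identity on it. Let \(\Pi_\cF\) be the orthogonal projector onto \(\cF\), and put
\(Z=\Pi_\cF W^{-1}J\). Let \(\Pi\) be the orthogonal projector onto
\((\ker Z)^\perp\). We maintain
\begin{equation}
\label{eq:inv}
\range(Z)=\cF,\qquad J^TW^{-1}J=I+\Delta'-\Pi\Delta'\Pi .
\end{equation}
Initially \(W=I\), \(\cU=\{0\}\), and \(\cF=\range(J)\). Two operations change the
state. We verify below that \(W\) remains positive definite.

\emph{Extension at a unit vector \(f\in\cF\).}
Choose a unit vector \(f'\in\cO\) and set
\[
W\gets W+\rho^2ff^T-\rho\,(ff'^T+f'f^T).
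\]
Move \(f\) from \(\cF\) to \(\cU\), and \(f'\) from \(\cO\) to \(\cF\). If \(x\)
solved \(Wx=Jw\) before the update, then \(x+\rho(f^Tx)f'\) solves it afterwards.
So~\eqref{eq:inv} is preserved. In suitable orthonormal bases, one row of \(Z\) is
multiplied by \(\rho\) and the others are unchanged.

\emph{Settlement of a unit vector \(w\perp\ker Z\).}
Let \(\Pi'=\Pi-ww^T\). The matrix \(\Delta_w=\Pi\Delta'\Pi-\Pi'\Delta'\Pi'\) can be
computed from the single product \(\Delta'w\). Set
\[
V=(Z^\dagger)^T\Delta_wZ^\dagger,\qquad W^{-1}\gets W^{-1}+W^{-1}VW^{-1}.
\]
Since \(V\) vanishes on \(\cF^\perp\), the action of \(W\) on \(\cU\oplus\cO\) is
unchanged. The matrix \(J^TW^{-1}J\) increases by \(\Delta_w\). In terms of the old
\(W\), the matrix \(Z\) becomes \(Z'=(I+\Pi_\cF W^{-1}V)Z\). Now move the direction
of \(Z'w\) from \(\cF\) to \(\cU\). The resulting matrix \(Z''\) has kernel
\(\ker Z\oplus\R w\), and~\eqref{eq:inv} holds again.

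Suppose \(\|W^{-1}V\|_2\le1/(2h)\). For \(y\perp\ker Z''\),
\begin{equation}
\label{eq:short}
\|Z''y\|_2=\min_t\|Z'(y+tw)\|_2\ge
\Bigl(1-\frac1{2h}\Bigr)\min_t\|Z(y+tw)\|_2 .
\end{equation}
The square of the last minimum is the quadratic form of a rank-one downdate of
\(Z^TZ\). By interlacing, the nonzero singular values of \(Z''\) are at least
\(1-1/(2h)\) times those of \(Z\) with the largest omitted. If \(w\) is a right
singular vector, the same holds with the singular value of \(w\) omitted instead.

\emph{Answering the requests.}
For a request \(a\mapsto Wa\), move the direction of the \(\cO\)-component of
\(a\) to \(\cU\), and extend at the direction of its \(\cF\)-component. Zero
components are skipped. Now \(a\in\cU\), and we return \(Wa\). This uses at most
two dimensions of \(\cO\).

For a request \(w\mapsto W^{-1}Jw\), settle the direction of \(\Pi w\) unless it
is zero. Then \(Zw=0\), so \(W^{-1}Jw\in\cU\), and we return this vector. Both
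kinds of answer stay valid, because \(W\) never changes on \(\cU\).

After each request, as long as \(Z\) has a nonzero singular value below \(\tau\),
settle a corresponding right singular vector. We call these settlements
\emph{forced}.

\emph{Bounds on \(W\).}
There are at most \(h\) settlements. By induction and~\eqref{eq:short}, the nonzero
singular values of \(Z\) are always at least
\(\rho\tau(1-1/(2h))^h\ge\rho\tau/2\). Hence, by~\eqref{eq:small},
\[
\|V\|_2\le\frac{8\|\Delta'\|_2}{\rho^2\tau^2}\le\frac{\sigma(1-\rho)^2}{8h}.
\]
As long as \(W\succeq\frac12(1-\rho)^2I\), this gives
\(\|W^{-1}V\|_2\le1/(2h)\). The settlement changes \(W\) by
\(-(I+VW^{-1})^{-1}V\), which has norm at most \(2\|V\|_2\).

The vectors \(f_i\) of the extensions are orthonormal, and so are the \(f_i'\).
Thus \(\Sigma=\sum_if_if_i'^T\) has norm at most one. The identity plus all
extension updates equals \((I-\rho\Sigma)(I-\rho\Sigma)^T\). Consequently
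\[
\bigl\|W-(I-\rho\Sigma)(I-\rho\Sigma)^T\bigr\|_2\le\sigma(1-\rho)^2/4 .
\]
This proves the stated bounds on \(W\) and closes the induction.

\emph{The number of products with \(\Delta'\).}
Let \(\Psi\) be the sum of \(\max\{0,\log(1/s)\}\) over the nonzero singular values
\(s\) of \(Z\). Initially \(\Psi=0\). An extension increases no singular value and
multiplies their product by \(\rho\), so it adds at most \(\log(1/\rho)\) to
\(\Psi\). By~\eqref{eq:short}, a settlement adds at most \(1\), and a forced
settlement decreases \(\Psi\) by at least \(\log(1/\tau)-1=d\). Since
\(\Psi\ge0\), there are at most \((Q\log(1/\rho)+S)/d\) forced settlements. There
are at most \(S\) others.

To obtain the final \(W\), settle all remaining directions after the last request.
This changes no answer and is not part of the procedure. Then \(\Pi=0\),
and~\eqref{eq:inv} gives \(J^TW^{-1}J=I+\Delta'\).
\end{proof}

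\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
\emph{The matrices.}
Put \(\kappa'=\kappa/\sqrt{\kappa_0}\) and
\(\rho=(\sqrt{\kappa'}-1)/(\sqrt{\kappa'}+1)\). Then
\[
\rho\ge c,\qquad1-\rho\ge\kappa^{-1/2},\qquad\log(1/\rho)\le C\kappa^{-1/2}.
\]
Let \(\sigma>0\) be small, depending only on \(\kappa_0\), and put
\(\alpha=\sigma^2(1-\rho)^2\). The parameters \(D\) and \(d\) are chosen below.
Define \(\eta\) so that \(3\eta/\alpha\) equals the right-hand side
of~\eqref{eq:small}.

Take \(B\) and \(\Delta\) as in Section~\ref{sec:inexact}, with
\(\|\Delta\|_2\le3\eta\). Take \(W\) as in Theorem~\ref{thm:hide} for
\(\Delta'=\Delta/\alpha\), and put \(\hat W=W/(1-\rho)^2\). Fix a polynomial \(q\)
with \(|(1+z)q(z)-1|\le\sigma\) on \([-1/2,4]\). Define
\[
K=\bmat{(1+\alpha)I+B+\Delta&-\sigma J^T\\-\sigma J&\hat W},\quad
T_0=\bmat{q(B+\Delta)&0\\0&I},\quad
M_\omega=\bmat{I&0\\0&\omega I}.
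\]
The matrix \(K\) is within \(\sigma+\sigma^2\) of
\(\diag\{I+B+\Delta,\hat W\}\succeq(1-\sigma)I\). For small enough \(\sigma\), we
thus have \(K\succeq I/2\), and the spectrum of \(T_0K\) lies in
\([\kappa_0^{-1/4},\kappa_0^{1/4}\kappa']\). The endpoints have ratio \(\kappa\).
For \(\omega>0\), set
\[
A=M_\omega^{-1/2}KM_\omega^{-1/2},\qquad
T=(\kappa_0^{1/4}\kappa')^{-1}M_\omega^{1/2}T_0M_\omega^{1/2}.
\]
Then \(\kappa^{-1}A^{-1}\preceq T\preceq A^{-1}\). We represent a vector \(x\) by
\(M_\omega^{-1/2}x=[u;a]\), so that the \(A\)-inner product becomes the
\(K\)-inner product.

\emph{The limit \(\omega=0\).}
We have \(\sigma^2J^T\hat W^{-1}J=\alpha I+\Delta\). Hence the Schur complement of
\(\hat W\) in \(K\) is \(I+B\). With \(\Phi u=[u;\sigma\hat W^{-1}Ju]\),
\[
K\Phi u=[(I+B)u;\,0].
\]
The finite eigenvalues of the pencil \((K,M_0)\) are therefore those of \(I+B\),
and the eigenvector for the smallest one is \(\Phi v\).

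Let \(l=1+\operatorname{rank}P_0\), and take \(\Phi(\range P_0)\) as the guard
space. The \(K\)-orthogonal projector onto it is \([u;a]\mapsto\Phi P_0u\). Take
\(\Phi(v+\beta e_0)\) as the starting vector, with \(\beta=\epsilon_0/4\). The
tangent of its \(K\)-angle with \(\Phi v\) is at most
\(\sqrt6\,\beta<0.62\,\epsilon_0\). For any nonzero vector,
\begin{equation}
\label{eq:angle}
\tan\angle_K([u;a],\Phi v)\ge\bigl\|u|_{\cI_1}\bigr\|\big/|\langle u,v\rangle|,
\end{equation}
where the right-hand side is read as \(\infty\) if \(\langle u,v\rangle=0\).

\emph{The simulation.}
Run the given algorithm together with the procedure of Theorem~\ref{thm:hide}.
\begin{itemize}
\item A product with \(A\) takes one inexact product and one request
\(a\mapsto Wa\).
\item A product with \(T\) takes \(\deg q\) inexact products.
\item An expansion takes one projection and one request \(w\mapsto W^{-1}Jw\). The
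starting vector takes one more such request.
\item A product with \(\Delta'\) takes one inexact and one exact product.
\end{itemize}
This is a deterministic algorithm for the model problem. Its output is the first
block \(u\) of the given algorithm's output. It makes at most \(S\) projections
and at most
\[
E\le2(S+1)+\frac{CQ}{d\sqrt\kappa}
\]
exact products. For every \(d\ge1\), the total number of calls is at most
\(D=\lceil C(Q+S)\rceil\). This fixes \(h\), \(l\), and \(n=2h+2Q\), and it gives
\(\log(1/\eta)\le2d+C\Lambda\).

Theorem~\ref{thm:model} now supplies \(B\) and \(\Delta\). Theorem~\ref{thm:hide}
supplies a matrix \(W\) that agrees with the resulting run. By~\eqref{eq:angle},
the tangent of the angle between the output and \(\Phi v\) is at least
\[
\epsilon_*=\beta\exp\Bigl(-CS(d+\Lambda)-\frac{CQ\Lambda}{d\sqrt\kappa}\Bigr).
\]
With \(d=1+\sqrt{Q\Lambda/(S\sqrt\kappa)}\), this has the form~\eqref{eq:main}.

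\emph{The choice of \(\omega\).}
The operators \(K^{-1}M_\omega\) and \(K^{-1}M_0\) are self-adjoint in the
\(K\)-inner product and differ by at most \(2\omega\) in its operator norm. The
spectrum of \(K^{-1}M_0\) consists of \(0\), the simple eigenvalue \(1\), and the
numbers \(1/(1+z)\) for the nodes \(z\) of \(\nu\). It depends only on \(D\).

By Weyl's inequality and the Davis--Kahan theorem, we can therefore fix
\(\omega>0\) \emph{before the run} so that the following hold for every possible
\(K\).
\begin{itemize}
\item \(1/2\le\lambda_1\le1<\lambda_2\), \(\lambda_l\le2\), and
\(\lambda_{l+1}\ge3\).
\item The guard tolerance is at most \(\zeta\).
\item The angle between \(\Phi v\) and the representative of \(v_1\) is at most
\(\epsilon_*/10\).
\end{itemize}
Then~\eqref{eq:class} holds, \(\err(x^{(0)})\le\epsilon_0\), and the output has
error at least \(\epsilon_*/2\). Enlarging \(C\) gives~\eqref{eq:main}.
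\end{proof}

\begin{thebibliography}{99}
\bibitem{BE} P.~Borwein and T.~Erd\'elyi, \emph{Polynomials and Polynomial
Inequalities}, Springer, 1995.
\bibitem{BPK} J.~H. Bramble, J.~E. Pasciak, and A.~V. Knyazev, A subspace
preconditioning algorithm for eigenvector/eigenvalue computation, \emph{Adv.
Comput. Math.} 6 (1996).
\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth, The
gradient complexity of linear regression, arXiv:1911.02212.
\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer, The matrix-vector
complexity of \(Ax=b\), arXiv:2602.04842.
\bibitem{GY} G.~H. Golub and Q.~Ye, Inexact inverse iteration for generalized
eigenvalue problems, \emph{BIT} 40 (2000).
\bibitem{HHX} Y.~He, Q.~Hong, H.~Xie, M.~Yue, and C.~You, Energy error estimates
of subspace method and multigrid algorithm for eigenvalue problems,
arXiv:1705.03038.
\bibitem{KR} K.~Kahl and H.~Rittich, The deflated conjugate gradient method:
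convergence, perturbation and accuracy, \emph{Linear Algebra Appl.} 515 (2017).
\bibitem{Kny} A.~V. Knyazev, Toward the optimal preconditioned eigensolver:
locally optimal block preconditioned conjugate gradient method, \emph{SIAM J.
Sci. Comput.} 23 (2001).
\bibitem{KN} A.~V. Knyazev and K.~Neymeyr, A geometric theory for preconditioned
inverse iteration III, \emph{Linear Algebra Appl.} 358 (2003).
\bibitem{Lan} G.~Lan, Gradient sliding for composite optimization, \emph{Math.
Program.} 159 (2016).
\bibitem{LMS} Y.~Liu, Y.~Ma, and M.~Shao, On a shrink-and-expand technique for
symmetric block eigensolvers, arXiv:2409.05572.
\bibitem{LSS} Y.~Liu, X.~Shan, and M.~Shao, A contour integral-based algorithm
for computing generalized singular values, arXiv:2401.00121.
\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and
Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{Ovt} E.~Ovtchinnikov, Cluster robustness of preconditioned gradient
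subspace iteration eigensolvers, \emph{Linear Algebra Appl.} 415 (2006).
\bibitem{SER} M.~Simchowitz, A.~El Alaoui, and B.~Recht, Tight query complexity
lower bounds for PCA via finite sample deformed Wigner law, \emph{Proc. STOC},
2018.
\bibitem{Szy} D.~B. Szyld, The many proofs of an identity on the norm of oblique
projections, \emph{Numer. Algorithms} 42 (2006).
\bibitem{Zhao} M.~Zhao, Element-wise convergence behavior of subspace iteration,
arXiv:2609.21540.
\end{thebibliography}

\end{document}
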